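# Derandomizing stochastic feature mappings: a sharp threshold and a hierarchy of hidden states

Claude

*Autonomous unpublished manuscript*

**Abstract** A stochastic feature mapping describes an input by a random sample of hidden variables, whereas a score space such as the Fisher score uses a deterministic summary. We determine when the randomness can be removed. Suppose that a family of tasks shares a stochastic mapping into $\mathbb R^d$, $d\ge3$, and that each task has an affine classifier with Gibbs risk at most $\epsilon$ on each of its inputs. If $\epsilon<1/d$, every finite part of the family is separated exactly by deterministic features whose dimension depends only on $d$ and $\epsilon$. At $\epsilon=1/d$ there is a family for which no bounded dimension suffices. We also show that feature dimension cannot replace hidden states. For tasks that apply a Boolean function $g$ to halfspaces, the least number of hidden states needed by a majority vote, in any bounded dimension, equals the least number of monomials in a polynomial with the sign pattern of $g$. Each additional state, from the third on, therefore solves new families. The lower bounds follow from one rigidity theorem: on a suitable set of inputs, any fixed number of linear classifiers over arbitrary features are simultaneously parities of the underlying halfspaces.

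**Keywords** Stochastic feature mapping · Gibbs classifier · Derandomization · Dimension complexity

## 1 Introduction

Generative models supply features to discriminative classifiers in two ways. A score space averages over the hidden variables and returns one vector per input (Jaakkola and Haussler 1999; Perina et al. 2012). The stochastic feature mapping of Li et al. (2015) instead samples the hidden variables, classifies each sample and takes a vote. Li et al. report that this outperforms deterministic score spaces, especially when the generative model has few hidden states.

Their comparison involves particular score spaces, and so it leaves two questions open. Could a better deterministic mapping, perhaps of much higher dimension, always do as well? And is the number of hidden states a resource of its own, or can richer features compensate for it? An answer has to cover every feature mapping, including discontinuous ones designed for the tasks at hand. The standard lower bound methods give only constants in this setting (Sect. 2.2).

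In this paper we answer both questions exactly. We make three contributions:

1. We prove that, for classifiers with a bias term, stochastic features in $\mathbb R^d$ can always be derandomized in bounded dimension if and only if their Gibbs risk is below $1/d$ (Theorem 2).
2. We determine the number of hidden states needed for each Boolean combination of halfspaces, and obtain a strict infinite hierarchy. The same argument shows that no feature mapping saves even one ReLU unit in computing an intersection of halfspaces (Theorem 3).
3. We prove a parity theorem, which transfers lower bounds for parities on the Boolean cube, without loss, to classifiers over arbitrary features (Theorem 1).

Section 2 reviews earlier work and Sect. 3 defines the model. Section 4 presents the parity theorem, Sect. 5 derives its consequences, and Sect. 6 concludes. Proofs are in the Appendix, and Table 1 lists the notation.

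**Table 1** Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $x,y$ | Input, label | $h$ | Hidden variable |
| $Q(h\mid x)$ | Posterior | $\phi$ | Feature mapping |
| $w,w_0$ | Weight, bias | $\mathrm{dc}$ | Dimension complexity |
| $p=(t,s)$ | Task | $\xi$ | Element of $\{\pm1\}^k$ |
| $e_i$ | Unit vector | $\lvert\cdot\rvert$ | Maximum norm |

## 2 Related works

### 2.1 Deterministic and randomized features

The least dimension of deterministic features that linearly separate a family of tasks is its dimension complexity, or sign-rank (Paturi and Simon 1986; Ben-David et al. 2002). Kamath et al. (2020) separated it exponentially from a randomized variant. Chornomaz et al. (2025) obtained an unbounded separation for partial concept classes. They also separated exact and approximate sign-rank quasi-polynomially, using majorities of three halfspaces.

In those randomized models one mapping is drawn for all inputs, and the classifier may depend on the draw. In the model of Li et al. (2015), each input is sampled privately and the weights do not see the sample. That is the model studied here.

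### 2.2 Lower bounds for dimension complexity

The standard tools are VC dimension, the method of Forster (2002) and monochromatic rectangles. Hatami et al. (2022) showed that all three give only constants when large monochromatic rectangles exist, as they do for Boolean combinations of halfspaces in fixed dimension (Alon et al. 2005). Intersection is known to increase sign-rank when the dimension grows (Bun et al. 2021; Bun and Juvekar 2026). In fixed dimension, intersections of two halfspaces have bounded sign-rank in the plane (Hatami et al. 2022), and Bindua et al. (2026) list the higher dimensional case as open. That question concerns one classifier and two halfspaces, and is the smallest nontrivial case of Theorem 1. We know of no earlier lower bound on the number of hidden states that holds in all feature dimensions.

For *polynomial* features, the parity obstruction is classical. It appears in Minsky and Papert (1969) and in the theory of fans in real algebraic geometry (Andradas et al. 1996). Our task is to establish it with no assumption on the features.

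## 3 Stochastic feature mappings for families of tasks

### 3.1 Formulation

A *task* assigns a label $y\in\{\pm1\}$ to some of the inputs, and a *family* $\mathcal C$ is a set of tasks on one input space. A stochastic feature mapping of dimension $d$ consists of distributions $Q(h\mid x)$ and vectors $\phi(x,h)\in\mathbb R^d$, measurable in $h$. It represents $\mathcal C$ with *risk* $\epsilon$ if each task has a classifier $(w,w_0)$ such that

$$\Pr_{h\sim Q(h\mid x)}\big[y\,(w\cdot\phi(x,h)+w_0)\le0\big]\le\epsilon \tag{1}$$

for each of its labeled inputs. Equivalently, the Gibbs risk is at most $\epsilon$ under every distribution on those inputs. The mapping represents $\mathcal C$ *by voting* if instead

$$y\,\mathrm E_{Q(h\mid x)}\big[\operatorname{sign}(w\cdot\phi(x,h)+w_0)\big]>0. \tag{2}$$

It has $K$ *hidden states* if $h$ takes at most $K$ values. Deterministic mappings, including all score spaces, have $K=1$.

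A *finite part* of $\mathcal C$ is its restriction to finitely many inputs and tasks. We say that $\mathcal C$ has a representation *in bounded dimension* if all its finite parts have one, with a common bound on the dimension. The mapping may change from part to part. For deterministic mappings with risk $0$, the least such bound is $\mathrm{dc}(\mathcal C)$.

### 3.2 An illustrative example

Let $d\ge3$. An input is a tuple $x=(x_1,\dots,x_d)$ of points in $\mathbb R^d$. A task is an affine function on $\mathbb R^d$. It labels $x$ with $+1$ if it is positive on at least $d-1$ of the points, and with $-1$ if it is negative on at least $d-1$ of them. Call this family $\mathcal S_d$.

Taking $h$ uniform and $\phi(x,h)=x_h$ gives risk $1/d$, and the vote is always correct. The averaged feature $\mathrm E[\phi(x,h)]$ fails, because one distant point can move the mean across the boundary. We will see that every other deterministic summary of bounded dimension fails too.

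## 4 The parity theorem

The *problem* of this section is to constrain linear classifiers whose features are arbitrary. Our *method* is to make the features translation invariant in an ordered field, show that invariant features are piecewise analytic, and find a task whose decision corner lies inside one piece.

### 4.1 Statement

Inputs are pairs $x=(a,b)\in\mathbb Q^k\times\mathbb Q^k$, and tasks are indexed by $p=(t,s)\in\mathbb Q\times\mathbb Q^k$. We call $a$ the *slope* of $x$. The coordinates of

$$z(x,p)=ta+b-s$$

define $k$ halfspaces in the input space. A *cube* for $p$ is a family of inputs $(x_\xi)_{\xi\in\{\pm1\}^k}$ with $\operatorname{sign}z(x_\xi,p)=\xi$. A *parity* is a function $\xi\mapsto c\prod_{i\in S}\xi_i$ with $c\in\{-1,0,1\}$ and $S\subseteq\{1,\dots,k\}$.

**Theorem 1** *For all $k,r,K\ge1$ there are finite sets $X_0$ of inputs and $P_0$ of tasks with the following property. For any maps $\phi:X_0\to\mathbb R^r$ and $w_1,\dots,w_K:P_0\to\mathbb R^r$, there are a task $p\in P_0$ and a cube for $p$ in $X_0$ on which all $K$ functions*

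$$\xi\mapsto\operatorname{sign}\big(w_\kappa(p)\cdot\phi(x_\xi)\big)$$

*are parities.*

**Remarks** We can also require the cube to be monochromatic under a coloring of the inputs with a fixed number of colors. To do so, add the indicator of each color as a feature, together with a weight that reads it. A parity with values in $\{0,1\}$ is constant.

### 4.2 Stationary features

We work in ordered fields containing $\mathbb R$. Write $\alpha\ll\beta$ if $n|\alpha|<|\beta|$ for all integers $n$. Write $\alpha\asymp\beta$ if $|\alpha|\le n|\beta|$ and $|\beta|\le n|\alpha|$ for some integer $n$. An element bounded by an integer is *finite*, and its nearest real number is its standard part $\operatorname{st}(\alpha)$.

Given weights $w_\kappa(p)$, call vectors $(u_\xi)$ *regular for $p$* if each function $\xi\mapsto\operatorname{sign}(w_\kappa(p)\cdot u_\xi)$ is a parity. Let $(A_b)_{b\in\mathbb Q^k}$ be a family of nonempty sets of $r$-dimensional vectors.

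- It *obstructs the slope $a$* if there are no task $p=(t,s)$, indices $b_\xi$ with $\operatorname{sign}(ta+b_\xi-s)=\xi$, and vectors $u_\xi\in A_{b_\xi}$ that are regular for $p$.
- It is *stationary* if every finite system of sign conditions on real polynomials that is solvable in $A_{b_1}\times\dots\times A_{b_n}$ is also solvable in $A_{b_1+\tau}\times\dots\times A_{b_n+\tau}$, for every $\tau\in\mathbb Q^k$.

**Lemma 1** *Suppose that Theorem 1 fails for $k,r,K$, and let $a_1,\dots,a_N$ be slopes. Then over some ordered field there are weights $w_\kappa(p)$ for all tasks and, for each $j$, a stationary family that obstructs $a_j$.*

Let $\mathbb M$ be a real closed extension of this field, saturated and strongly homogeneous in a sufficiently large cardinal. Sets of smaller cardinality are called *small*.

**Lemma 2** *Over $\mathbb M$, with the same weights, the families in Lemma 1 can be chosen to consist of singletons $A_b=\{u_b\}$.*

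**Lemma 3** *Let $(u_b)_{b\in\mathbb Q^k}$ be a stationary family of vectors in $\mathbb M^r$. There are matrices $D,D'$ over $\mathbb M$ with $u_b=D'Du_b$ for all $b$, and a partition of the coordinates of $Du_b$ into nonzero blocks $\mathbf f_I(b)$, with two properties.*

*(i) For each $I$ there is a nowhere zero real analytic map $E_I$ on $\mathbb R^k$, with linearly independent coordinates, such that*

$$\operatorname{st}\big(\mathbf f_I(b)/|\mathbf f_I(b)|\big)=E_I(b)/|E_I(b)|.$$

*(ii) For each $I\ne J$ there is an open orthant $O$ such that*

$$\frac{|\mathbf f_I(b)|}{|\mathbf f_J(b)|}\ll\frac{|\mathbf f_I(b')|}{|\mathbf f_J(b')|}\qquad\text{whenever } b'-b\in O.$$

Where one block dominates, a linear classifier has the sign of an analytic function, and its leading Taylor monomial gives a parity. The proof of Theorem 1 shows that, when $N$ is large, the dominant block cannot change at the corner of every task for all $N$ slopes.

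## 5 Derandomization and hidden states

### 5.1 The threshold for derandomization

**Theorem 2** *Let $d\ge3$.*

*(a) For every $\epsilon<1/d$ there is a number $R(d,\epsilon)$ such that every family represented with risk $\epsilon$ by a stochastic feature mapping of dimension $d$ satisfies $\mathrm{dc}\le R(d,\epsilon)$.*

*(b) The family $\mathcal S_d$ is represented with risk $1/d$ in dimension $d$, and $\mathrm{dc}(\mathcal S_d)=\infty$.*

**Remarks** For $\epsilon<1/(d+1)$, the centerpoint theorem (Rado 1946) already gives $\mathrm{dc}\le d$: replace the random feature by a centerpoint of its distribution. Theorem 2 says that extra dimensions move this threshold to $1/d$ and no further.

Li et al. (2015) also draw the weight from a Gaussian. If the mean weight misclassifies a feature vector, the drawn weight does so with probability at least $1/2$. Part (a) therefore applies to their classifier when its risk on every input is at most a constant below $1/(2d)$.

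### 5.2 The hierarchy of hidden states

For $g:\{\pm1\}^k\to\{\pm1\}$, let $\mathcal C_g$ be the family in which task $p$ labels $x$ with $g(\operatorname{sign}z(x,p))$ whenever no coordinate of $z$ vanishes. Let $\operatorname{dns}(g)$ be the least number of monomials in a real polynomial whose sign on $\{\pm1\}^k$ is $g$.

We also consider nonlinear classifiers over deterministic features. A *head of depth $q$* is a decision tree of depth $q$ whose nodes test signs of polynomials in the features. The whole head may depend on the task.

**Theorem 3** *For every $g$ the following hold.*

*(a) The least number of hidden states with which $\mathcal C_g$ is represented by voting in bounded dimension is $\operatorname{dns}(g)$.*

*(b) The least depth of heads that represent $\mathcal C_g$ in bounded dimension and bounded degree is the least depth of a decision tree computing $g$ with parity queries.*

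*In particular, let $g$ be the conjunction of $k\ge2$ variables. Then $\mathcal C_g$ needs exactly $k+1$ hidden states. A ReLU network over deterministic features of bounded dimension, with arbitrary depth and skip connections, needs exactly $k-1$ ReLU units.*

**Remarks** The conjunction is represented with $k+1$ states in dimension $k+2$, while with $k$ states no bounded dimension suffices. If $k$ is even and $g$ is the inner product modulo two, then $\operatorname{dns}(g)\ge2^{k/2}$ (Bruck 1990), so exponentially many states are needed whatever the features.

### 5.3 Discussions

The lower bounds assume nothing about how the features are computed, and Theorem 3 allows any posterior $Q(h\mid x)$. They therefore also cover mappings tuned with full knowledge of all tasks, provided that the tasks share the mapping.

The results have two limitations. Theorem 1 is proved by compactness, so it gives no useful rate at which the deterministic dimension grows. Also, for $d\ge4$ a task in $\mathcal S_d$ leaves an open set of inputs unlabeled. We do not know the threshold for families in which every task labels every input. It is at least $1/d$ by Theorem 2(a).

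## 6 Conclusions

Sampling hidden variables and voting can represent families that no deterministic score space of bounded dimension represents. For $d$-dimensional features this advantage begins exactly at Gibbs risk $1/d$. Each hidden state from the third on also adds power that no increase in dimension can supply. Quantitative versions of the parity theorem, and the threshold for fully labeled families, remain open.

## Appendix

### Proof of Lemma 1

By the compactness theorem, the failure of Theorem 1 gives an ordered field containing $\mathbb R$ and maps $\phi,w_\kappa$, defined on all inputs and tasks, such that no cube has regular features.

The conclusion of the lemma is a set of first-order sentences, with constants for the weights and the reals and predicates for the sets. By compactness again, it suffices to satisfy finitely many of them. These mention finitely many tasks, indices and shifts, and a finite set $\Pi$ of systems with prescribed indices $b_1,\dots,b_n$.

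For an open box $\Omega\subset\mathbb Q^k$, an anchor $P=(t_0,s_0)\in\mathbb Q^{k+1}$ and $\eta>0$, define the nonempty sets

$$A_b(\Omega,P,\eta)=\{\phi(a,c):a\in\Omega,\ |t_0a+c-s_0-b|<\eta\}.$$

First, we obtain obstruction. Let $\Omega$ lie within distance $\eta_0$ of $a_j$, and let $\eta\le\eta_0$. For $(a,c)$ as above and $p=(t,s)$,

$$|z((a,c),P+p)-(ta_j+b-s)|\le\eta_0(1+|t|).$$

Fix $\eta_0$ small enough to preserve the finitely many nonzero signs involved. The required obstruction conditions then hold for the weights $p\mapsto w_\kappa(P+p)$, at every anchor $P$.

Second, we choose $\Omega$ and $\eta$ for each $j$. Let $n(\Omega,P,\eta)$ count the systems in $\Pi$ that are solvable in these sets. Let $\mathrm E_P$ be a translation invariant mean on the abelian group $\mathbb Q^{k+1}$. Among the admissible pairs $(\Omega,\eta)$, choose one for which $\mathrm E_P\,n(\Omega,P,\eta)$ is within $\gamma$ of its infimum. Shrinking $\Omega$ or $\eta$ can only remove solutions. Hence, for any sub-box $\Omega'$, the same systems are solvable for $(\Omega',P,\eta/2)$ as for $(\Omega,P,\eta)$, except on a set of anchors of mean at most $\gamma$.

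Third, we produce a shift $\tau$. Choose $a\in\Omega$ and an integer $\Delta>0$ so large that $a'=a-\tau/\Delta\in\Omega$. Let $\Omega',\Omega''\subseteq\Omega$ be boxes of radius at most $\eta/(2\Delta)$ around $a$ and $a'$. Put

$$P'=P+\Delta(1,a),\qquad P''=P'-\Delta(1,a')=P+(0,\tau).$$

The definition gives, for all $b$,

$$A_b(\Omega',P,\eta/2)\subseteq A_b(\Omega,P',\eta),$$

$$A_b(\Omega'',P',\eta/2)\subseteq A_b(\Omega,P'',\eta)=A_{b+\tau}(\Omega,P,\eta).$$

Apply the second step at $P$ and at $P'$. Outside a set of anchors of mean at most $2\gamma$, every system in $\Pi$ that is solvable at $P$ remains solvable after its indices are shifted by $\tau$. For small $\gamma$, one anchor works for all of the finitely many pairs $(j,\tau)$. ∎

### Proof of Lemma 2

Fix $j$ and its family $(A_b)$. We use the following standard facts.

- Every model of a universal theory extends to an existentially closed model, and any two extensions of an existentially closed model can be amalgamated over it (Hodges 1993, Ch. 8).
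- A complete type over $\mathbb M$ that is finitely satisfiable in a small set is invariant over that set. Invariant types have an associative product $\otimes$, which commutes with automorphisms of $\mathbb M$ and with omitting factors (Simon 2015, Sect. 2.2).

First, we realize the shifts by automorphisms. Regard $(A_b)$ as a structure with one sort for each $b$ and one relation for each real polynomial sign condition. Let $T$ be its universal theory. By stationarity, shifting the names of the sorts preserves $T$. Any two models of $T$ embed in a common ultrapower of $(A_b)$.

A *partial $\tau$-shift* of a model $\mathfrak B$ is an embedding of an existentially closed submodel into $\mathfrak B$ that sends sort $b$ to sort $b+\tau$ and preserves all sign conditions. Its inverse is a partial $(-\tau)$-shift. By joint embedding, a partial $\tau$-shift exists after enlarging $\mathfrak B$. If $\mathfrak B$ is existentially closed, amalgamation extends any partial shift to one defined on all of $\mathfrak B$, with values in a larger model.

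Build a countable chain of existentially closed models containing $(A_b)$, in which one shift for each $\tau$, and its inverse, are extended infinitely often. The union has a bijective $\tau$-shift for every $\tau$.

Embed this union in an ultrapower of the whole structure of Lemma 1, and embed the field of that ultrapower in $\mathbb M$ over the original field. We obtain small nonempty sets $B_b\subset\mathbb M^r$, which obstruct $a_j$ by Łoś's theorem. By quantifier elimination and homogeneity, each shift extends to an automorphism $\sigma_\tau$ of $\mathbb M$ fixing $\mathbb R$, with $\sigma_\tau B_b=B_{b+\tau}$. These automorphisms need not commute.

Second, we select one type from each $B_b$ canonically. Let $Z_b$ be the nonempty compact set of complete $r$-types over $\mathbb M$ that are finitely satisfiable in $B_b$. The 1-types over a real closed field are linearly ordered as cuts, and each nonempty closed set of them has a largest element.

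Among the types in $Z_b$, maximize the type of the first coordinate. Once the type of the first $i$ coordinates is fixed, its extensions to one more coordinate are the 1-types over the real closure of $\mathbb M$ with a realization adjoined. Maximize again among those that occur in $Z_b$. After $r$ steps, one type $U_b\in Z_b$ remains. The procedure commutes with automorphisms, so $\sigma_\tau U_b=U_{b+\tau}$.

Third, form the product of all $U_b$ along the lexicographic order of $\mathbb Q^k$. Let $(u_b)$ realize its restriction to $\mathbb R$ and the weights. The order is translation invariant, and $\sigma_\tau$ carries $U_{b_1}\otimes\dots\otimes U_{b_n}$ to $U_{b_1+\tau}\otimes\dots\otimes U_{b_n+\tau}$. Hence $(u_b)$ is stationary.

For each $p$ and $b$, finite satisfiability gives an element of $B_b$ that has the same signs as $u_b$ against $w_1(p),\dots,w_K(p)$. Regularity depends only on these signs, so $(u_b)$ obstructs $a_j$. ∎

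### Proof of Lemma 3

Let $F$ be the field generated over $\mathbb R$ by the coordinates of all $u_b$. By stationarity, $\sigma_\tau u_b=u_{b+\tau}$ defines an action of $\mathbb Q^k$ on $F$ by order automorphisms fixing $\mathbb R$. Give $F$ the valuation whose ring consists of the finite elements. We use two facts from valuation theory.

- A valued field of residue characteristic zero has a maximal immediate extension $C$, unique up to isomorphism over that field (Kaplansky 1942).
- Every finite dimensional $C$-subspace of a valued field extension of such a $C$ has a *separated* basis $(f_i)$: the valuation of $\sum c_if_i$ is the least valuation of its terms, for all $c_i\in C$ (Baur 1982; Haskell et al. 2008, Ch. 12).

Order $C$ by giving each nonzero element the sign of an element of $F$ whose ratio to it has residue $1$. By uniqueness, each $\sigma_\tau$ extends to an automorphism of $C$. Such an extension preserves the order and standard parts.

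Let $V$ be the $C$-span of the $r$ coordinate functions of $b\mapsto u_b$. Let $\mathcal R\supseteq V$ be the ring of functions $b\mapsto\sum_{i\le n}c_i\sigma_b(\alpha_i)$, with $c_i\in C$ and $\alpha_i\in F$. It is closed under translation of the argument.

**Step 1: behavior at infinity.** A function in $\mathcal R$ with $n$ terms changes sign a number of times bounded in terms of $n$ along any arithmetic progression. Here zero counts as a sign. To see this, discard zero terms and divide by $\sigma_b(\alpha_1)$, which has constant sign. The successive differences of the quotient have $n-1$ terms. By induction the quotient has boundedly many monotone pieces, which proves the claim. The same bound holds on each rational line, since any finite subset of the line lies in a progression.

Say that a statement holds *eventually* if it holds for all sufficiently large $b_1$, for all sufficiently large $b_2$, and so on up to $b_k$, with the quantifiers nested in that order. This defines a translation invariant filter on $\mathbb Q^k$, and likewise on $\mathbb Z^k$.

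A statement whose truth value changes boundedly often on axis-parallel lines is either eventually true or eventually false. This follows by taking limits in one coordinate at a time, since pointwise limits preserve the bound. It applies to the sign of any $f\in\mathcal R$. It also applies to $f\ll f'$, which is the pointwise limit of the conditions $f'^2-n^2f^2>0$.

We need one further observation.

(∗) If a function $\theta$ satisfies $\theta(b+e_i)=\theta(b)$ eventually for each $i$, then $\theta$ is eventually constant on $\mathbb Z^k$.

Indeed, $\theta$ stabilizes in the last coordinate, and its limit satisfies the same hypothesis in $k-1$ variables.

**Step 2: the blocks.** Finitely many $u_b$ span all the others, and by stationarity so does any translate of this finite set. Hence a nonzero $f\in V$ cannot vanish eventually. So $V$ embeds in the ultrapower of the valued field $C$ along an ultrafilter extending our filter. A separated basis then satisfies, for each choice of $c_i\in C$,

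$$\sum_i c_if_i(b)\asymp\max_i|c_if_i(b)|\quad\text{eventually}. \tag{3}$$

Put $f_i$ and $f_l$ in one block if $f_i\asymp cf_l$ eventually for some constant $c$. Rescale so that the members of a block are eventually positive and eventually comparable.

Fix a block $\mathbf f=(f_1,\dots,f_m)$, and put $\psi(b)=\operatorname{st}(\mathbf f(b)/f_1(b))$, which is eventually defined. By Eq. (3) and Step 1,

$$\alpha\cdot\psi(b)\text{ eventually has a fixed nonzero sign, for each }\alpha\in\mathbb R^m\setminus\{0\}. \tag{4}$$

**Step 3: translations act linearly.** For an extension $\hat\sigma$ of $\sigma_\tau$ to $C$, define

$$(Sf)(b)=\hat\sigma^{-1}(f(b+\tau)).$$

This is a semilinear bijection of $V$ that preserves eventual comparisons. By Eq. (3), each nonzero element of $V$ is eventually comparable to constant multiples of the members of exactly one block. So $S$ induces a permutation of the blocks. Taking $\hat\sigma$ to be the $r!$-th power of an extension of $\sigma_{\tau/r!}$ makes this permutation trivial.

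Expanding $S\mathbf f$ in the separated basis now gives $S\mathbf f=c\,(M\mathbf f+\mathbf o)$, where $c\in C$, $M$ is a real matrix, and $|\mathbf o|\ll f_1$ eventually. Since $\hat\sigma$ preserves standard parts, $\psi(b+\tau)$ is eventually a multiple of $M\psi(b)$. By Eq. (4), $M$ is invertible. Scale it to a matrix $M_\tau$ with $|\det M_\tau|=1$ such that

$$\psi(b+\tau)\text{ is eventually a positive multiple of }M_\tau\psi(b). \tag{5}$$

This determines $M_\tau$. If $M'_\tau$ also qualified, then $\psi(b)$ would eventually be an eigenvector of $M_\tau^{-1}M'_\tau$ with positive eigenvalue. By Eq. (4), it eventually avoids any finite union of proper subspaces. So $M_\tau^{-1}M'_\tau$ is a positive scalar, and hence the identity. It follows that $\tau\mapsto M_\tau$ is a homomorphism.

Equation (4) makes $\mathbb R^m$ a totally ordered real vector space, and by Eq. (5) each $M_\tau^T$ preserves this order. The convex subspaces of such a space form a complete flag. The matrices $M_\tau$ are therefore simultaneously triangular, with positive eigenvalues. They commute, so their principal logarithms are additive in $\tau$, and hence $\mathbb Q$-linear. Thus

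$$M_\tau=\exp\Big(\sum_i\tau_i\log M_{e_i}\Big),$$

which extends analytically to $\tau\in\mathbb R^k$.

Let $\mathcal A$ be the commutative algebra spanned by the $M_\tau$. By Eq. (5) and (∗), the subspace $\mathcal A\psi(b)$ is eventually constant on $\mathbb Z^k$. By Eq. (4), this constant subspace is $\mathbb R^m$. Fix $\psi_0$ with $\mathcal A\psi_0=\mathbb R^m$, and set $E(\tau)=M_\tau\psi_0$. This map is analytic and nowhere zero, and its coordinates are linearly independent.

Eventually on $\mathbb Z^k$ there is $H_b\in\mathcal A$ with $H_b\psi(b)=\psi_0$. It is invertible, because its image contains $\mathcal A\psi_0$. For each fixed $\tau$, Eq. (5) then gives, eventually on $\mathbb Z^k$,

$$\operatorname{st}\frac{H_b\mathbf f(b+\tau)}{|H_b\mathbf f(b+\tau)|}=\frac{E(\tau)}{|E(\tau)|},\qquad |H_b\mathbf f(b+\tau)|\asymp f_1(b+\tau). \tag{6}$$

**Step 4: different blocks separate.** Let $\rho$ be the ratio of the first members of two different blocks. For each $\tau$, Step 1 shows that $\rho(b+\tau)/\rho(b)$ is eventually infinite, eventually infinitesimal, or eventually comparable to $1$. Call $\tau$ positive, negative or null accordingly.

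Translation invariance of the filter makes this a total preorder on $\mathbb Q^k$ compatible with addition, and therefore with positive rational scaling. If every $e_i$ were null, (∗) applied to the valuation of $\rho$ would make the two blocks coincide. So we can choose signs for which every $\pm e_i$ is positive or null and at least one is positive. Every $\tau$ in the corresponding open orthant is positive.

**Step 5: return to the origin.** The assertions of the lemma are countably many semialgebraic conditions on $D,D'$, with parameters in $F$. Take finitely many of them. By Eq. (6) and Step 4, for a suitable $b\in\mathbb Z^k$ they hold over $C$ for the translated family $(u_{b+\tau})_\tau$, with blocks $H_b\mathbf f(b+\tau)$.

Applying the inverse of an extension of $\sigma_b$ gives a solution for $(u_\tau)_\tau$. By Tarski's transfer principle, there is a solution in $\mathbb M$. By saturation, all the conditions have a common solution in $\mathbb M$. ∎

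### Proof of Theorem 1

Suppose the theorem fails. Put $q=rK$, $N=kq^2+1$ and $a_j=(j,j^2,\dots,j^k)$. Apply Lemmas 1–3, and write $W(p)\in\mathbb M^q$ for the concatenated weights.

Fix $j$ and $p=(t,s)$, and define the *corner* $b_j(p)=s-ta_j$. For each $\kappa$, Lemma 3 gives

$$w_\kappa(p)\cdot u_b=\sum_I c_I\cdot\mathbf f_I(b).$$

Each coordinate of $c_I$ is a linear form in $W(p)$, and these forms do not depend on $p$. For two blocks with $c_I,c_J\ne0$, and their orthant $O$, consider

$$\Gamma(b)=\frac{|c_I|\,|\mathbf f_I(b)|}{|c_J|\,|\mathbf f_J(b)|}.$$

Say that they *cross at the corner* if $\Gamma\gg1$ on $b_j(p)+O$ and $\Gamma\ll1$ on $b_j(p)-O$.

First, we show that a crossing occurs for every $j$ and $p$, for some $\kappa,I,J$. If $\Gamma(b')$ is finite for some $b'\in b_j(p)+O$, then $\Gamma\ll1$ on $b'-O$, which is a neighborhood of the corner. The symmetric statement holds on the other side.

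So, if there is no crossing, then for each $\kappa$ either all $c_I$ vanish or one block $I$ infinitely dominates the others near the corner. In the latter case put

$$G_\kappa=\operatorname{st}(c_I/|c_I|)\cdot E_I.$$

This analytic function is not identically zero. Near the corner it has the sign of $w_\kappa(p)\cdot u_b$ wherever it does not vanish.

Choose positive reals $\omega_1,\dots,\omega_k$ that are linearly independent over $\mathbb Q$, and set

$$b_\xi=b_j(p)+(\xi_1\lambda^{\omega_1},\dots,\xi_k\lambda^{\omega_k}).$$

The Taylor series of each $G_\kappa$ at the corner has a unique monomial of least $\omega$-weight, and it dominates as $\lambda\downarrow0$. For small $\lambda$, every function $\xi\mapsto\operatorname{sign}G_\kappa(b_\xi)$ is therefore a nonzero parity. Move the $b_\xi$ slightly to rational points, keeping all signs. The vectors $u_{b_\xi}$ are then regular for $p$, which contradicts obstruction.

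Second, we make the crossings uniform in $p$. Color each task by recording, for each $j$, one crossing $(\kappa,I,J)$ and the coordinates at which $|c_I|$ and $|c_J|$ are attained. A finite union of nowhere dense sets is nowhere dense, so some color class $Y$ is dense in a ball.

For each $j$ we now have a fixed orthant $O_j$ and fixed linear forms $L_j,L'_j$, nonzero at $W(p)$ for all $p\in Y$, such that $|c_I|/|c_J|$ equals

$$\rho_j(p)=|L_j(W(p))|\,/\,|L'_j(W(p))|.$$

For $p,p'\in Y$, evaluating the two crossings at the midpoint of their corners gives

$$b_j(p')-b_j(p)\in O_j\quad\Longrightarrow\quad\rho_j(p')\ll\rho_j(p). \tag{7}$$

Third, we use the bound on the dimension. Any $q+1$ of the $2N$ forms satisfy a nontrivial linear relation. Fix one for each such subset. At every $p\in Y$, the two largest terms of the relation are nonzero and comparable. Partition $Y$ according to which terms these are, for all subsets, and replace $Y$ by a part that is dense in a ball.

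Call forms $L,L'$ equivalent if there is a constant $c\ne0$ with $L(W(p))\asymp cL'(W(p))$ for all $p\in Y$. Any $q+1$ of our forms contain an equivalent pair, so there are at most $q$ classes. Since $N>kq^2$, there are $k+1$ indices $j$ whose forms $L_j$ are all equivalent and whose forms $L'_j$ are all equivalent. For these indices, Eq. (7) holds with one common function $\rho$ in place of $\rho_j$.

The corresponding vectors $(1,a_j)$ form a basis of $\mathbb R^{k+1}$, by Vandermonde's determinant. Choose $o_j\in O_j$, and then numbers $t_j$ with

$$\sum_j\big[(0,o_j)+t_j(1,a_j)\big]=0.$$

These summands are the edges of a closed polygon, and along edge $j$ the corner $b_j$ increases by $o_j$. Scale and translate the polygon into a ball where $Y$ is dense, and move its vertices slightly into $Y$. Since the orthants are open, Eq. (7) applies to every edge. Thus $\rho$ strictly decreases around a closed polygon, a contradiction. ∎

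### Proof of Theorem 2

**(a)** Fix a finite part. Below, "bounded" means bounded in terms of $d$ and $\epsilon$.

First, we discretize. Halfspaces in $\mathbb R^d$ have finite VC dimension. By uniform convergence (Vapnik and Chervonenkis 1971), we can replace the distribution of $\phi(x,h)$ by a bounded number $n$ of points $q_1(x),\dots,q_n(x)$, so that every task labeling $x$ is strictly correct on more than $(1-1/d)n$ of them.

Perturb each classifier so that the first coordinate of its weight is nonzero, and divide by that coordinate. If the coordinate is negative, also negate the labels of that task, which does not affect $\mathrm{dc}$. Now $w=(1,t,s)$ with $t\in\mathbb R$ and $s\in\mathbb R^{d-2}$. The classifier factors through the projection

$$\pi_t(v)=(v_1+tv_2,v_3,\dots,v_d)\in\mathbb R^{d-1}.$$

Second, we take centerpoints of the projections. Any $d$ subsets of $\{1,\dots,n\}$, each of size greater than $(1-1/d)n$, have a common element. By Helly's theorem, there is a point $c(x,t)$ in the convex hull of $\{\pi_t(q_i(x)):i\in S\}$ for every such subset $S$. The correctly classified points form one of these subsets. Hence

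$$y\,\big((1,s)\cdot c(x,t)+w_0\big)>0. \tag{8}$$

The convex coefficients defining $c(x,t)$ solve a linear feasibility problem of bounded size, in nonnegative variables, whose entries are affine in $t$. It has a basic feasible solution for each $t$. By Cramer's rule there are boundedly many candidates, each rational in $t$ of bounded degree. The validity of a candidate is decided by the signs of boundedly many polynomials in $t$ of bounded degree.

So, for each $x$, the real line splits into a bounded number $B$ of consecutive intervals, possibly empty or singletons, on each of which we may take $c(x,t)$ to be one such rational function. On interval $m$, multiply the classifier's value in Eq. (8) by the square of the common denominator, and call the result $F_m$. It is an inner product of a vector depending only on $x$ with the task vector $(t^l,t^ls,t^lw_0)_l$, where $l$ has bounded range. It has the correct nonzero sign when $t$ lies in interval $m$.

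Third, we join the intervals. Let $\nu$ be the rank of $t$ among the finitely many values taken by the tasks. Choose half-integers $\beta_2(x)\le\dots\le\beta_B(x)$ such that a task lies in interval $m$ exactly when $\beta_m<\nu<\beta_{m+1}$, where $\beta_1=-\infty$ and $\beta_{B+1}=\infty$. Put

$$F=\sum_{m=1}^B\Lambda^{\sum_{l=2}^m(\nu-\beta_l(x))}F_m.$$

The exponent is uniquely largest for the interval containing $t$. So $F$ has the correct sign on the whole finite part when $\Lambda$ is large. Each power of $\Lambda$ is a product of an input factor and a task factor. Hence $F$ is an inner product of bounded dimension.

**(b)** The representation with risk $1/d$ is given in Sect. 3.2. Suppose $\mathrm{dc}(\mathcal S_d)=r<\infty$. Put $k=d-1$, and take $X_0,P_0$ from Theorem 1 for dimension $r+1$ and $K=1$. The extra coordinate absorbs the bias. Define vectors in $\mathbb R^{d+1}$ by

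$$v_0=(1,0,\mathbf 0),\qquad v_i(x)=(b_i,a_i,-e_i),\qquad \hat w(p)=(1,t,s). \tag{9}$$

Then $\hat w\cdot v_0=1$ and $\hat w\cdot v_i=z_i$ for $1\le i\le k$.

For large $M$, the linear form $\ell=(1,0,-M,\dots,-M)$ is positive on all these vectors $v_i$ with $x\in X_0$. Rescale them onto the hyperplane $\ell=1$, which we identify with $\mathbb R^d$. Each $x$ becomes an input of $\mathcal S_d$, and each $p$ becomes a task.

The label is $+1$ when at most one coordinate of $\xi=\operatorname{sign}z$ is negative, and $-1$ when all are negative. By Theorem 1, some parity agrees with these labels. It equals $1$ at $(1,\dots,1)$ and at all neighbors of that point, so it is constant. This contradicts the label at $(-1,\dots,-1)$. ∎

### Proof of Theorem 3

**(a)** Let $g=\operatorname{sign}\sum_S\alpha_S\prod_{i\in S}\xi_i$, with $\operatorname{dns}(g)$ terms. Use one hidden state for each $S$, with probability proportional to $|\alpha_S|$. With the vectors of Eq. (9), give that state the feature $\operatorname{sign}(\alpha_S)\bigotimes_{i\in S}v_i(x)$, placed in its own block of coordinates. The weight $\bigoplus_S\hat w(p)^{\otimes|S|}$ satisfies Eq. (2).

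Conversely, suppose that $K$ states suffice in bounded dimension. Concatenate the features of all states and a constant coordinate. The scores of the $K$ states are then $K$ linear classifiers over one deterministic mapping. Color $x$ by the function

$$\zeta\mapsto\operatorname{sign}\sum_hQ(h\mid x)\zeta_h,\qquad\zeta\in\{-1,0,1\}^K.$$

There are at most $3^{3^K}$ colors. Theorem 1 and the remark after it give a monochromatic cube on which the sign of each score is a parity $\chi_h$. For any one input $x^*$ of this cube,

$$g(\xi)=\operatorname{sign}\sum_hQ(h\mid x^*)\chi_h(\xi)\qquad\text{for all }\xi.$$

Hence $K\ge\operatorname{dns}(g)$.

**(b)** A parity query is the sign of a product of coordinates of $z$, which is a polynomial in $x$ of degree at most $k$. This gives the upper bound.

For the lower bound, replace the features by all their monomials up to the degree bound. A head of depth $q$ has fewer than $3^q$ tests, and they are now linear. Theorem 1 gives a task and a cube on which all of that task's tests are parities. Its head is then a decision tree of depth $q$ that computes $g$ with parity queries.

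**The conjunction.** Identify $\{\pm1\}^k$ with $\mathbb F_2^k$. Fewer than $k$ parity queries cannot isolate the point $(1,\dots,1)$, so the decision tree depth is $k$ and $\operatorname{dns}(g)\ge k$.

If exactly $k$ monomials sufficed, they would be independent over $\mathbb F_2$. Some translation of the cube would then negate all of them, making $g$ balanced. The conjunction is not balanced for $k\ge2$. Since $g=\operatorname{sign}(\sum_i\xi_i-k+1)$, we have $\operatorname{dns}(g)=k+1$. The features $v_1,\dots,v_k,-v_0$ realize this vote in dimension $k+2$.

Finally, evaluate a network with $m$ ReLU units in topological order. Given the signs at earlier units, the input to the next unit is affine in the features, and so is the final output. The network is therefore a head of depth $m+1$, which forces $m\ge k-1$. Equality is attained by computing $\min_iz_i$ through $\min(\alpha,\beta)=\alpha-\operatorname{ReLU}(\alpha-\beta)$. ∎
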